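\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\def\E{{\mathbb E}}
\def\P{{\mathbb P}}
\def\R{{\mathbb R}}
\newcommand{\ind}[1]{1_{\{#1\}}}
\newcommand{\eps}{\epsilon}

\begin{document}

\title[Extreme Values and Condensation in Closed Networks]{Extreme Values and Condensation in Closed Networks without Product Form}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the longest queue in a closed network made of an exponential infinite-server node and $n$ identical first-come-first-served queues. The service distribution is arbitrary with a finite mean, and the number of customers $m$ grows in proportion to $n$. We prove that the longest stationary queue holds a vanishing fraction of the customers if and only if the truncated second moment of the service time is slowly varying, which is the condition for attraction to the normal law. For every other distribution, one queue holds nearly all customers with a probability that does not tend to zero. We also find the order of the throughput for every distribution. When the variance is finite, all $n$ queues lie simultaneously between two families of independent $M/G/1$ queues with asymptotically equal loads. When the tail is regularly varying with index $-\alpha$, $1<\alpha<2$, the ranked queue lengths divided by $m$ converge to a non-degenerate random partition of unity that depends only on $\alpha$. The proofs use a comparison principle for the cumulative flow out of the infinite-server node.
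\end{abstract}

\keywords{Closed network, extreme values, condensation, heavy tails, Poisson hypothesis}

\maketitle

\section{Introduction}

A fixed population that circulates between a common pool and many servers is a standard model for computer systems and vehicle fleets; see~\cite{ADW} and its references. It also describes filaments that compete for a finite supply of monomers~\cite{MLH}. In such systems the longest queue often matters more than a typical one. It sets the required buffer size and, in the biological setting, the length of a bundle of filaments.

Jelenkovi\'c and Mom\v cilovi\'c~\cite{JM} recently analyzed the longest queue in this hub-and-spoke network. When the numbers of customers and queues grow proportionally, they showed that the maximum behaves, to first order, like the maximum of independent geometric variables whose parameter solves a quadratic equation. Their argument starts from the product-form distribution, which under first-come-first-served (FCFS) service requires exponential service times. This leaves a basic question. Are the extremes of a large closed network those of independent queues in general, and if not, what replaces them?

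Earlier work on general service times concerns a bounded number of queues and goes under the name of the Poisson hypothesis. For the symmetric network without a hub, Stolyar~\cite{Sto} treated constant service times. Karpelevich and Rybko~\cite{KR} obtained the mean-field dynamics, and Rybko and Shlosman~\cite{RS05,RS08} studied its long-time behavior. Pirogov, Rybko, Shlosman and Vladimirov~\cite{PRSV} then proved that any fixed number of stationary queues are asymptotically independent, assuming a smooth density, a bounded hazard rate and $2+\delta$ moments. These results have no rates and do not reach events of probability $1/n$, which govern the maximum. They also exclude infinite variance. Condensation in other non-Markovian particle systems has been investigated by simulation and heuristic analysis~\cite{HMS,CB}. In particular, \cite{CB} finds a transition at infinite variance in an exclusion process, through a mechanism based on failed jump attempts. Moment conditions for non-vanishing throughput are known for networks with blocking~\cite{Mar,ZTX}.

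In this paper we answer the question for the homogeneous network with an exponential hub, in the regime where the number of customers $m$ is proportional to the number of queues $n$. Let $S$ be the service time, which we assume to have a finite mean.

Theorem~\ref{thm:all} covers every such $S$. The longest queue is $o(m)$ in probability exactly when $\E[S^2;S\le x]$ is slowly varying. Otherwise, with a probability that does not tend to zero, a single queue holds all but an arbitrarily small fraction of the population, and the maximum does not behave like that of independent variables. The theorem also determines the throughput up to constant factors.

Two further theorems describe the two sides of this transition. For finite variance, Theorem~\ref{thm:finite} traps all $n$ queues at once between independent $M/G/1$ queues with loads $\rho_n\pm\eps_n$, where $\eps_n\to0$. No density is required, and $\eps_n$ can be taken to be $n^{-c}$ for any $c<1/2$ if $\E S^4<\infty$. This gives a discrete Gumbel approximation under Cram\'er's condition and a Fr\'echet limit for regularly varying tails of index $-\alpha<-2$. For $1<\alpha<2$, Theorem~\ref{thm:stable} shows that the ranked queue lengths divided by $m$ have a limit law that depends on nothing but $\alpha$. In that case the probability that \emph{all} $m$ customers are in one queue stays bounded away from zero.

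The rest of the paper is arranged as follows. Section~\ref{sec:model} defines the network and the clock on which our analysis rests, and Section~\ref{sec:prelim} collects estimates for that clock. Theorems~\ref{thm:finite} and~\ref{thm:all} are in Section~\ref{sec:main}, and Theorem~\ref{thm:stable} is in Section~\ref{sec:stable}. Section~\ref{sec:cr} has concluding remarks, and Section~\ref{sec:proofs} has the deferred proofs.

\section{Model \& Approach}\label{sec:model}

There are $m$ customers, an infinite-server node (the hub), and $n$ single-server FCFS queues. A customer stays at the hub for an exponential time with rate $\lambda$, joins a uniformly chosen queue, and returns to the hub after service. Service requirements are i.i.d.\ copies of a variable $S>0$ with $\E S=1$. Throughout, $\lambda$ and the law of $S$ are fixed, $n\to\infty$, and
\[
m=m_n,\qquad m/n\to\bar m\in(0,\infty).
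\]
The lists of remaining requirements at the queues form a Markov process. Let $L(t)=(L_1(t),\ldots,L_n(t))$ be the queue lengths, including customers in service, and let $M(t)=m-|L(t)|$ be the hub content. We omit $t$ for the steady state and write $L_\vee=\max_iL_i$. The throughput per queue is $\theta_n=\lambda\E M/n\le1$.

The queues interact only through the \emph{clock} $U$, which we define together with its inverse:
\begin{equation}\label{eq:clock}
U(t)=\frac{\lambda}{n}\int_0^t\bigl(m-|L(s)|\bigr)\,ds,\qquad \tau(u)=\inf\{t\ge0:U(t)\ge u\}.
\end{equation}
Derivatives of $U$ are taken from the right. The \emph{input} consists of independent unit-rate Poisson processes $\Pi_1,\ldots,\Pi_n$ on $\R$, independent of the initial state, in which each point $v$ carries an independent copy $S_v$ of $S$. We construct the network by letting each point $v>0$ of $\Pi_i$ join queue $i$ at time $\tau(v)$ with requirement $S_v$. For an interval $I$, let $\Pi_i(I)$ be the number of points in $I$ and $W_i(I)$ their total requirement.

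The state with all customers at the hub is regenerative. Indeed, suppose that every $\Pi_i$ has at least $m$ points in a unit clock interval, all with requirement at most $1$, and that there are no points in the next $1+\lambda m^2/n$ clock units. Then all queues empty. Hence the clock length of a cycle has a geometric tail. Its duration is at most $n/\lambda$ times its clock length plus the total requirement in the cycle, so it has a finite mean. Consequently the steady state exists, stationary probabilities are long-run time fractions, and $\tau(u)/u\to1/\theta_n$ almost surely.

For a function $f\ge0$, define
\begin{equation}\label{eq:Q}
Q_i(u,f)=\#\bigl\{v\in\Pi_i,\ v\le u:\ u-v'<f(W_i[v',v])\text{ for some }v'\in\Pi_i,\ v'\le v\bigr\}.
\end{equation}
This quantity increases with $f$ and is stationary in $u$. For $f(x)=\rho x$ we write $Q_i(u,\rho)$, which is the length of a stationary $M/G/1$ queue with load $\rho<1$ at time $u/\rho$. If there are no initial customers, customer $v$ leaves queue $i$ at time $\max_{0<v'\le v}\{\tau(v')+W_i[v',v]\}$. Therefore
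\begin{equation}\label{eq:rep}
L_i(t)\ge Q_i(U(t),f_t),\qquad f_t(x):=U(t)-U((t-x)^+),
\end{equation}
with equality once queue $i$ has been empty at some time in $[0,t]$.

Representation~\eqref{eq:rep} takes the place of the product form. When the clock first touches a deterministic curve, $f_t$ is bounded by a deterministic function $f$. Then~\eqref{eq:rep} bounds $|L(t)|$ by a sum of independent variables, and~\eqref{eq:clock} bounds $U'(t)$. Monotonicity of FCFS networks is classical~\cite{BF}, and a similar time change appears in~\cite{RSV}.

We write \emph{whp} for ``with probability tending to one as $n\to\infty$.'' Constants $C,c>0$ may change from line to line and may depend on $\lambda$, $\bar m$ and the law of $S$. We use the Mecke formula~\cite{LP} and two standard facts.
\begin{itemize}
\item If $\E S^p<\infty$ with $p\ge2$, a stable $M/G/1$ queue has a stationary sojourn time with a finite moment of order $p-1$. The duration of a busy period and the number of customers in it have finite moments of order $p$, also when the period starts from any initial work with a finite $p$th moment~\cite{Asm,Gut}.
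\item (Riesz's maximal inequality.) If $g$ is nondecreasing on $[a,a']$, the set of $u$ such that $g(u)-g(v)>K(u-v)$ for some $v\in[a,u)$ has measure at most $(g(a')-g(a))/K$.
\end{itemize}

\section{Preliminary Results: Clock}\label{sec:prelim}

All lemmas of this section are proved in Section~\ref{sec:prelimproof}. The first describes how the mean $q(f):=\E Q_1(0,f)$ responds to a change of clock. It plays the role of the self-averaging relation of~\cite{RS05,RSV}.

\begin{lemma}\label{lem:mean}
Let $r<1$ and $\E S^p<\infty$ for some $p\ge2$. There is a random variable $Z\ge0$ with $\E Z^{p-1}<\infty$ such that
\[
q(f)-q(g)\le\E h(Z)
\]
whenever $0\le f(x),g(x)\le rx$ and $f\le g+h$ with $h\ge0$ nondecreasing.
\end{lemma}

Next we bound the total content of independent queues uniformly in the clock position. Let $Q_i^y(u,\rho)$ denote $Q_i(u,\rho)$ computed after every requirement larger than $y$ is replaced by zero.

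\begin{lemma}\label{lem:sup}
(a) Let $N$ and $B$ be the number of customers and the duration of a busy period at load $\rho<1$. For $K\ge1$ and $T,z>0$,
\[
\P\Bigl[\sup_{0\le u\le T}\sum_iQ_i(u,\rho)\ind{Q_i(u,\rho)>K}>3z\Bigr]\le\frac{n\rho\,\E[NB;N>K]}{z}+\frac{2nT\,\E[N^2;N>K]}{z^2}.
\]
(b) There is an absolute constant $C$ such that, for $\rho\le1/2$, $z\ge8$ and $T,y>0$,
\[
\P\Bigl[\sup_{0\le u\le T}\sum_iQ_i^y(u,\rho)>z\Bigr]\le Cn\rho^2\,\E[S^2;S\le y]\Bigl(\frac1z+\frac T{z^2}\Bigr)+(1+nT)\Bigl(\frac{Cn\rho}{z}\Bigr)^{\lfloor z/4\rfloor}.
\]
\end{lemma}

The following comparison holds on every sample path.

\begin{lemma}\label{lem:comp}
Let $0\le u_0<u_1$. On $(u_0,u_1]$, let $\sigma(u)$ be the sum of $u/\rho$ and a nondecreasing left-continuous step function, with $\sigma(u_0+)\ge\tau(u_0)$. Consider the \emph{delayed system}: the $n$ queues with the same initial customers, in which points $v\in(0,u_0]$ arrive at $\tau(v)$ and points $v\in(u_0,u_1]$ arrive at $\sigma(v)$. If it holds fewer than $m-n\rho/\lambda$ customers at time $\sigma(u+)$ for every $u\in[u_0,u_1)$, then $\tau\le\sigma$ on $(u_0,u_1]$.
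\end{lemma}

The time the clock needs to advance by $m$ turns out to be of order $b$, where $b(x)$ and $b=b_n$ are defined by
\begin{equation}\label{eq:b}
b(x)^2=x\,\E\bigl[S^2\wedge b(x)S\bigr],\qquad b=b(mn).
\end{equation}
The function $b(\cdot)$ is Klass's $K$-function~\cite{Kla} applied to $S$. The definition shows that $b(x)/\sqrt x$ is nondecreasing, that $b(x)/x$ is nonincreasing, and that
\begin{equation}\label{eq:bprop}
x\,\E[S^2;S\le b(x)]+x\,b(x)\,\E[S;S>b(x)]=b(x)^2 .
\end{equation}
In particular $b\ge cn$. The ratio $b/n$ is bounded if $\E S^2<\infty$ and tends to infinity otherwise.

Put $H(x)=\E[S^2;S\le x]$. Slow variation of $H$ is equivalent to $x^2\P[S>x]=o(H(x))$, and also to $x\E[S;S>x]=o(H(x))$; see~\cite[VIII.9, XVII.5]{Fel}. For nonconstant $S$ it characterizes the domain of attraction of the normal law. If $H$ is slowly varying and unbounded, then~\eqref{eq:bprop} gives, for each $\delta>0$,
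\begin{equation}\label{eq:dan}
mnH(\delta b)\sim b^2,\qquad mn\,\E[S;S>\delta b]=o(b).
\end{equation}

Let $\omega$ be the largest workload at time $0$. Let $V_k(u)$ be the maximum over $i$ of the total requirement of the last $k$ points of $\Pi_i$ in $(-\infty,u]$. Since a queue holds at most $m$ customers, those who arrive by clock position $u$ have left their queues by time $\omega\vee\tau(u)+V_m(u)$.

\begin{lemma}\label{lem:upper}
The following hold for large $n$.

(a) There is a stationary functional $D(u)$ of the input with $\E D(0)\le Cb$ and
\[
\omega\vee\tau(u+m)\le\omega\vee\tau(u)+D(u),\qquad u\ge0 .
\]
If $H$ is slowly varying and unbounded, then $\E V_m(0)=o(b)$ and $D(0)/b$ is uniformly integrable.

(b) For $0\le\eps<1/2$ there is a functional $Y_\eps$ of the input as seen from a point $v>0$ of $\Pi_i$, not involving $S_v$, such that queue $i$ holds at least $(1-\eps)m$ customers from time $\omega\vee\tau(v)+Y_\eps$ until $v$ departs. Its Palm expectation satisfies $\E Y_\eps\le C_\eps b$ for $\eps>0$, and $\E Y_0\le C(b+n\ln^2n)$.
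\end{lemma}

The last lemma bounds the clock in the opposite direction.

\begin{lemma}\label{lem:lower}
Let $\rho\le1$, $y\ge1$ and $\mu:=n\E(\rho S\wedge y)^2/6\ge2m$. There is a stationary family of input events $\mathcal B(u)$ with $\P[\mathcal B(u)]\le16y/\mu$ such that, for $u\ge0$, outside $\mathcal B(u)$,
\[
\tau(u+2y)-\tau(u)\ge\frac{y}{2\rho}.
\]
\end{lemma}

\section{Main Results}\label{sec:main}

We begin with finite variance. Let $\rho_n\in(0,1)$ be the unique solution of
\begin{equation}\label{eq:rho}
\frac{\rho}{\lambda}+q(\rho)=\frac mn,\qquad q(\rho)=\rho+\frac{\rho^2\,\E S^2}{2(1-\rho)},
\end{equation}
and let $\rho_*=\lim\rho_n\in(0,1)$. Here $q(\rho)$ is the mean $M/G/1$ queue length. For exponential $S$, the limiting equation is the quadratic of~\cite{JM} in the variable $1/\rho$. The key lemma says that the hub stays nearly constant over a long time interval.

\begin{lemma}[Concentration]\label{lem:conc}
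Suppose $\E S^p<\infty$ with $p\ge2$. If $p=2$, let $\eps>0$ be a sufficiently small constant. If $p>2$, let $\eps=n^{-c}$ with $0<c<\min\{1/2,1-2/p\}$. In the stationary network, whp every queue is empty at some time in $[n/2,n]$ and
\[
\sup_{n/2\le t<n}|\lambda M(t)/n-\rho_n|\le C\eps,
\]
where $C$ does not depend on $\eps$.
\end{lemma}

\begin{proof}
See Section~\ref{sec:concproof}.
\end{proof}

\begin{theorem}\label{thm:finite}
Suppose $\E S^2<\infty$. There are $\eps_n\to0$ and a coupling of $L$ with vectors $Q^-\le Q\le Q^+$, each consisting of $n$ independent stationary $M/G/1$ queue lengths, with respective loads $\rho_n-\eps_n$, $\rho_n$ and $\rho_n+\eps_n$, such that
\[
\P\bigl[Q_i^-\le L_i\le Q_i^+\text{ for all }i\bigr]\to1 .
\]
If $\E S^p<\infty$ with $p>2$, one can take $\eps_n=n^{-c}$ for any $0<c<\min\{1/2,1-2/p\}$.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:conc} holds with $C\eps$ replaced by a suitable $\eps_n$. For $p=2$ this follows by a diagonal argument, and for $p>2$ by slightly increasing $c$. The lemma concerns only the law of the process, so we may use a different construction.

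Give each queue an independent unit-rate Poisson process of pairs (time, height) in $\R\times(0,\infty)$, marked with requirements. The network starts at time $0$ from an independent stationary state and accepts a point at time $t$ if its height is at most $\lambda M(t-)/n$. The three open systems accept the points whose heights are at most their loads. Observe all systems at time $n$.

Whp, the arrivals during $(n/2,n]$ are nested: those of $Q^-$ are among those of $L$, which are among those of $Q^+$. Whp, each $L_i$ vanishes somewhere in $[n/2,n]$. So does each $Q_i^-$, because its residual busy period is dominated by a fixed variable with a finite mean. Extra arrivals only delay the other customers of an FCFS queue. Hence $Q_i^-\le L_i$ holds from a zero of $Q_i^-$ onward, and $L_i\le Q_i^+$ holds from a zero of $L_i$ onward.
\end{proof}

\begin{corollary}\label{cor}
(a) If $\E S^4<\infty$, then whp the $\lfloor n^{1/7}\rfloor$ longest queues of $L$ and of $Q$ have the same labels and the same lengths, with ties broken by label.

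(b) Suppose $\E e^{\rho_*(\eta-1)S}=\eta$ for some $\eta>1$, and $\E e^{\gamma S}<\infty$ for some $\gamma>\rho_*(\eta-1)$. Let $\eta_n>1$ be the corresponding root for $\rho_n$. Then
\[
\sup_{k\ge0}\bigl|\P[L_\vee\le k]-\exp(-nc_n\eta_n^{-k})\bigr|\to0,\qquad c_n=\frac{1-\rho_n}{\rho_n\E[Se^{\rho_n(\eta_n-1)S}]-1},
\]
where $k$ ranges over the integers. In particular, $L_\vee/\ln n\to1/\ln\eta$ in probability.

(c) Suppose $\P[S>x]$ is regularly varying with index $-\alpha$, $\alpha>2$, and $nd_n\P[S>d_n]\to1$. Then, for $x>0$,
\[
\P[L_\vee\le xd_n]\to\exp\Bigl(-\frac{\rho_*^\alpha\,x^{1-\alpha}}{(1-\rho_*)(\alpha-1)}\Bigr).
\]
\end{corollary}

\begin{proof}
(a) Take $\eps_n=n^{-c}$ with $10/21<c<1/2$. Let $I$ be the set of the $\lfloor n^{1/7}\rfloor$ longest queues of $Q^+$. It suffices to show that whp $Q_i^-=Q_i^+$ for all $i\in I$.

Let $N_i$ be the number of arrivals so far in the current busy period of $Q_i^+$. The $N_i$ are dominated by a fixed variable with a finite third moment, so whp $\max_iN_i\le n^{1/3}$. If $Q_i^-\ne Q_i^+$, one of these arrivals has height above $\rho_n-\eps_n$. Given the arrival times and requirements of $Q^+$, the heights are independent and uniform on $(0,\rho_n+\eps_n)$. The probability of a discrepancy in $I$ is therefore at most $Cn^{1/7+1/3-c}+o(1)\to0$.

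(b) Let $\Phi(z)=\E e^{\rho_n(z-1)S}$. The Pollaczek--Khinchine formula gives
\[
\sum_{k\ge0}\P[Q_1>k]z^k=\frac1{1-z}-\frac{(1-\rho_n)\Phi(z)}{\Phi(z)-z}.
\]
All Taylor coefficients of $\Phi$ are positive. Hence the only zeros of $\Phi(z)-z$ in $1\le|z|\le\eta_n$ are the simple zeros $1$ and $\eta_n$, and the singularity at $1$ is removable. By continuity in the load, $\eta_n$ is the only pole in a fixed disc of radius larger than $\eta$ when $n$ is large. Cauchy's formula yields $\P[Q_1>k]\sim c_n\eta_n^{-k}$ as $k\to\infty$, uniformly in large $n$. Now apply (a).

(c) At a fixed load $\rho$, the stationary queue length has the tail
\[
\frac{\rho}{1-\rho}\int_{k/\rho}^\infty\P[S>x]\,dx\sim\frac{\rho^\alpha\,k\,\P[S>k]}{(1-\rho)(\alpha-1)}
\]
asymptotically as $k\to\infty$~\cite{AKS}. Bound $Q^\pm$ by queues with fixed loads $\rho_*\pm\delta$ and let $\delta\to0$.
\end{proof}

The next theorem makes no assumption on $S$ beyond $\E S=1$.

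\begin{theorem}\label{thm:all}
(a) For all large $n$, $\ c\,m/b_n\le\theta_n\le C\,m/b_n$.

(b) If $H(x)=\E[S^2;S\le x]$ is slowly varying, then $L_\vee/m\to0$ in probability.

(c) If $H$ is not slowly varying, then $\limsup_n\P[L_\vee\ge(1-\eps)m]>0$ for every $\eps>0$.
\end{theorem}

\begin{remark}
By (a), the throughput per queue stays bounded away from zero if and only if $\E S^2<\infty$. This is not the threshold for condensation. If $\P[S>x]\sim Cx^{-2}$, then $\theta_n$ is of order $(\ln n)^{-1/2}$, yet $L_\vee=o(m)$ in probability. The criterion in (b) and (c) is the one under which the largest term of an i.i.d.\ sum of squares is negligible~\cite{OB}.
\end{remark}

\begin{remark}
In case (c), the probability $p_n=\P[L_\vee>m/2]=n\P[L_1>m/2]$ does not tend to zero. For the maximum of $n$ independent copies of $L_1$, the corresponding probability is $1-e^{-p_n}+o(1)$. Thus independence gives the wrong answer even when the exact marginal distribution is used.
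\end{remark}

\begin{proof}
Start with all customers at the hub, so that $\omega=0$.

(a) Lemma~\ref{lem:upper}(a) and the ergodic theorem give $m/\theta_n\le\E D(0)\le Cb$. The upper bound on $\theta_n$ is trivial when $\E S^2<\infty$, so assume $b/n\to\infty$. By~\eqref{eq:bprop}, for each $n$ at least one of the following two cases occurs.

Suppose $mnH(b)\ge b^2/2$. Apply Lemma~\ref{lem:lower} with $y=Km$ and $\rho=Km/b$, where $K=384$. Then $\mu\ge K^2m/12$ and $\P[\mathcal B(u)]\le1/2$. The ergodic theorem yields $2Km/\theta_n\ge b/4$.

Suppose $mn\E[S;S>b]\ge b/2$. Consider the event that exactly one point $v\in(u,u+m]$ has $S_v>b$, and that its queue has at least $m$ points in $(u+m,u+3m]$. On this event $v$ has departed by time $\tau(u+3m)$, so $\tau(u+3m)-\tau(u)\ge S_v$. Since $mn\P[S>b]\le1$, the Mecke formula and the ergodic theorem give
\[
3m/\theta_n\ge mn\,\E[S;S>b]\,e^{-1}\,\P[\Pi_1(0,2m]\ge m]\ge cb .
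\]

(b) For finite variance, Theorem~\ref{thm:finite} applies, and $n\P[Q_1^+>\eps m]\to0$ because $Q_1^+$ is dominated by a fixed integrable variable. So let $H$ be unbounded. Fix $\eps\in(0,1)$ and $K\ge4$, and put $y=\eps m/8$ and $\rho=Km/b$. Call $u$ \emph{good} if
\[
\mathcal B(u)\text{ does not occur},\qquad V_m(u)\le\frac{y}{2\rho},\qquad\max_i\Pi_i(u,u+4y]\le\eps m .
\]
If $u$ is good, all customers up to position $u$ have left their queues by time $\tau(u+2y)$. Hence $L_\vee(t)\le\eps m$ on $[\tau(u+2y),\tau(u+4y)]$.

By~\eqref{eq:dan}, the parameter $\mu$ of Lemma~\ref{lem:lower} is at least $(1-o(1))K^2m/6$. Also, $y/(2\rho)=\eps b/(16K)$ and $\E V_m(0)=o(b)$. Therefore $\limsup_n\P[u\text{ is not good}]\le12\eps/K^2$. Split the clock axis into intervals of length $2y$. The ergodic theorem and part (a) give
\[
\P[L_\vee>\eps m]\le\frac{\theta_n}{2y}\,\E[D(2y);\,0\text{ is not good}]\le\frac C\eps\,\E\Bigl[\frac{D(2y)}b;\,0\text{ is not good}\Bigr].
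\]
Let $n\to\infty$ and then $K\to\infty$. The right side vanishes by uniform integrability.

(c) Let $0\le\eps<1/2$. The service of a customer $v$ starts no earlier than $\tau(v)$. By Lemma~\ref{lem:upper}(b), its queue holds at least $(1-\eps)m$ customers for at least $(S_v-Y_\eps)^+$ time units of that service. Services at one queue do not overlap, and only one queue at a time can be that long. Taking time averages, we obtain
\[
\P[L_\vee\ge(1-\eps)m]=n\P[L_1\ge(1-\eps)m]\ge n\theta_n\,\E(S-Y_\eps)^+,
\]
with $S$ independent of $Y_\eps$.

Suppose $\E Y_\eps\le C_\eps b$ with $C_\eps\ge1$, as is the case for $\eps>0$, and set $x_n=4C_\eps b_n$. Markov's inequality gives $\E(S-Y_\eps)^+\ge\E[S;S>x_n]/4$. By part (a) and~\eqref{eq:b},
\begin{equation}\label{eq:cond}
\P[L_\vee\ge(1-\eps)m]\ge c_\eps\,\chi(x_n),\qquad\chi(x):=\frac{x\,\E[S;S>x]}{\E[S^2\wedge xS]}.
\end{equation}
The growth bounds on $b(\cdot)$ imply $x_n\to\infty$ and $x_{n+1}/x_n\to1$. Moreover, $\chi(x)/x$ is nonincreasing. So if the left side of~\eqref{eq:cond} tends to zero, then $\chi(x)\to0$ as $x\to\infty$. This means $x\E[S;S>x]=o(H(x))$, and $H$ is slowly varying.
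\end{proof}

\section{Stable Service Times}\label{sec:stable}

In this section $\P[S>x]$ is regularly varying with index $-\alpha$, $1<\alpha<2$. Choose $a=a_n$ with $mn\P[S>a]\to1$. By Karamata's theorem~\cite{Fel}, $a$ and $b$ are of the same order $n^{2/\alpha+o(1)}$. Theorem~\ref{thm:all} then gives $\theta_n=n^{1-2/\alpha+o(1)}$.

We measure clock positions in units of $m$ and time in units of $a$. A long service that arrives at position $v$ acts as a trap, which holds a mass $u-v$ when the clock reads $u$. The clock cannot advance while the traps hold the whole population. This suggests the following limit.

Let $\xi$ be a Poisson process on $(0,\infty)^2$ with intensity $dv\,\alpha s^{-\alpha-1}ds$. For a capacity $c>0$ and a cutoff $\delta>0$, define
\begin{equation}\label{eq:trap}
\tau^{c,\delta}(u)=\min\Bigl\{t\ge0:\sum_{(v,s)\in\xi:\ v<u,\ s>\delta}(u-v)\ind{\tau^{c,\delta}(v)+s>t}\le c\Bigr\}.
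\end{equation}
The sum is finite, so this is a recursion over the points. It defines a nondecreasing left-continuous step function of $u$. By induction over the points, this function increases when $c$ or $\delta$ decreases. Put
\[
\tau^c=\lim_{\delta\downarrow0}\tau^{c,\delta},\qquad\tau_*=\tau^1,\qquad U_*(t)=\sup\{u:\tau_*(u)\le t\}.
\]
A point $(v,s)$ is \emph{active} at time $t$ if $\tau_*(v)\le t<\tau_*(v)+s$, and its mass is then $U_*(t)-v$. Let $X(t)$ list the masses of the active points in decreasing order. Let $L^\downarrow$ list the queue lengths in decreasing order. Both are padded with zeros.

\begin{theorem}\label{thm:stable}
Suppose $\P[S>x]$ is regularly varying with index $-\alpha$, $1<\alpha<2$. As $T\to\infty$, the laws $\nu_T=T^{-1}\int_0^T\P[X(t)\in\cdot\,]\,dt$ converge in total variation to the law of a random sequence $X=(X_1,X_2,\ldots)$ with $\sum_jX_j=1$, and
\[
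L^\downarrow/m\Rightarrow X\quad\text{in }\ell^1 .
\]
In particular, $L_\vee/m\Rightarrow X_1$. Moreover, $\liminf_n\P[L_\vee=m]>0$, $\P[X_1=1]>0$, and $\P[X_1\le\eps]>0$ for every $\eps>0$.
\end{theorem}

The limit does not depend on $\lambda$, on $\bar m$, or on the slowly varying part of the tail. The proof rests on a transient version of the theorem. Call a state a \emph{reset state} if at most one queue is nonempty and its workload is at most $3m$.

\begin{proposition}\label{pr:transient}
For almost every $t$, $|X(t)|=1$ almost surely. For every $T>0$ and every bounded continuous $g$ on $\ell^1$, uniformly over initial reset states,
\[
\frac1T\int_0^T\E g\bigl(L^\downarrow(at)/m\bigr)\,dt\to\int g\,d\nu_T .
\]
\end{proposition}

\begin{proof}
See Section~\ref{sec:transproof}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stable}]
In the stationary network, let $R$ be the first departure epoch that leaves a reset state. We first show that $R/a$ is tight.

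The waiting customers at time $0$ have a total requirement with mean at most $m=o(a)$. The probability that some residual service exceeds $xa$ is at most $n\theta_n\E(S-xa)^+\le Cx^{1-\alpha}+o(1)$. Hence $\omega/a$ is tight.

Fix a large $x$ and put $\bar u=x^{\alpha+1/2}$. The number of points $v\in(0,\bar um]$ with $S_v>2xa$ is Poisson with mean $2^{-\alpha}\sqrt x+o(1)$. Since $a\gg n\ln^2n$, we have $\E Y_0\le Ca$. By the Mecke formula, the expected number of these points for which $Y_0>xa$, or for which the next $m-1$ requirements in the same queue sum to more than $3m$, is at most $Cx^{-1/2}+o(1)$. So, except for a probability that is small when $x$ and then $n$ are large, $\omega\le xa$ and some $v\le\bar um$ collects all $m$ customers and leaves a reset state behind. That customer departs before $m$ more points arrive at its queue, hence whp before $\tau((\bar u+2)m)$. Lemma~\ref{lem:upper}(a) shows that $\tau((\bar u+2)m)/a$ is tight, and therefore so is $R/a$.

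Let $g$ be continuous with $|g|\le1$. By stationarity,
\[
\Bigl|\E g(L^\downarrow/m)-\frac1T\,\E\int_0^Tg\bigl(L^\downarrow(R+at)/m\bigr)\,dt\Bigr|\le2\,\E\Bigl[1\wedge\frac R{aT}\Bigr].
\]
The strong Markov property and Proposition~\ref{pr:transient} give
\[
\limsup_n\Bigl|\E g(L^\downarrow/m)-\int g\,d\nu_T\Bigr|\le e(T),
\]
where $e(T)$ does not depend on $g$ and tends to zero as $T\to\infty$. Thus $(\nu_T)$ is Cauchy in total variation, and its limit is the weak limit of the law of $L^\downarrow/m$.

Because $\E Y_0\le Cb$, inequality~\eqref{eq:cond} holds with $\eps=0$. By Karamata's theorem $\chi(x)$ has a positive limit, so $\liminf_n\P[L_\vee=m]>0$. Weak convergence then gives $\P[X_1=1]>0$.

Finally, choose $x$ with $\liminf_n\P[R\le xa]\ge1/2$. Average a bounded continuous $g\ge0$ over the time interval $[0,(x+1)a]$ and keep only the part $[R,R+a]$. This shows that the law of $X$ is at least $\nu_1/(2x+2)$ as a measure. For any $j$, with positive probability $\xi$ has $j$ points with $v<1/j$ and $s>1$. On that event~\eqref{eq:trap} gives $\tau_*(2/j)\ge1$, so $X_1(t)\le U_*(t)\le2/j$ for $t<1$. Hence $\P[X_1\le2/j]>0$.
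\end{proof}

\section{Concluding Remarks}\label{sec:cr}

The independence found in~\cite{JM} for exponential service times extends, in the sense of Theorem~\ref{thm:finite}, to every service distribution with finite variance. It fails for every distribution whose truncated second moment is not slowly varying. The failure is caused by the FCFS discipline. Under processor sharing, the stationary queue lengths have the product form of~\cite{JM} for every distribution with mean one~\cite{BCMP}.

Some questions remain. When the variance is infinite and $H$ is slowly varying, we have shown that $L_\vee=o(m)$ but have not found its exact order. We have no closed formula for the law of $X_1$. Our results also do not cover unequal queues or the regime $m\gg n$, which is the one closest to the filament models.

\section{Proofs}\label{sec:proofs}

\subsection{Preliminary Results}\label{sec:prelimproof}

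\begin{proof}[Proof of Lemma~\ref{lem:mean}]
Let $\Sigma_j$ be a sum of $j+1$ copies of $S$, and let $\Gamma_j$ be an independent sum of $j$ unit exponentials, both viewed as random walks in $j\ge0$. Apply the Mecke formula to a point at $-z$ in~\eqref{eq:Q}:
\[
q(f)=\int_0^\infty\P\bigl[z+\Gamma_j<f(\Sigma_j)\text{ for some }j\bigr]\,dz=\E\sup_{j\ge0}\{f(\Sigma_j)-\Gamma_j\}.
\]
Set $Z=\max\{\Sigma_j:r\Sigma_j\ge\Gamma_j\}$, a maximum over finitely many indices. The supremum above is nonnegative, so it is attained at an index with $\Sigma_j\le Z$. Using this index for $g$ gives $q(f)-q(g)\le\E h(Z)$.

For $r<r'<1$ we have $(r'-r)Z\le\sup_j\{r'\Sigma_j-\Gamma_j\}$. The right side is distributed as $r'$ times the stationary sojourn time at load $r'$, so $\E Z^{p-1}<\infty$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sup}]
(a) On the clock axis, a queue alternates between unit exponential idle periods and busy periods of length $\rho B$. We may build it from a unit-rate Poisson process in which every point carries an independent busy period, by discarding the points that fall in a busy period already in progress. Keeping all the points shows that the sum in (a) is dominated by the shot noise
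\[
\Xi(u)=\sum_vN_v\ind{N_v>K}\ind{v\le u<v+\rho B_v},
\]
where the points $v$ have rate $n$. We have $\E\Xi(0)=n\rho\E[NB;N>K]$. The increment $\Xi(u)-\Xi(0)$ is the difference of two compound Poisson processes, formed by the starts and by the ends of the intervals. They have the same mean, and each has variance $nu\E[N^2;N>K]$. Apply Markov's inequality to $\Xi(0)$ and Kolmogorov's inequality to each centered process.

(b) The argument of (a) applies to the requirements $S'=S\ind{S\le y}$. Put $\varrho=\rho\E S'\le1/2$ and $d=\rho^2\E S'^2\ge\varrho^2$. The variable $N$ is the total progeny of a branching process whose offspring law has first two factorial moments $\varrho$ and $d$. Hence $\E N=1/(1-\varrho)$ and
\[
\E(N-1)(N-2)=\varrho\,\E N(N-1)+d(\E N)^2 .
\]
Since $N(N-1)=(N-1)(N-2)+2(N-1)$, this gives $\E(N-1)(N-2)\le16d$, and so $\E[N^2;N>2]\le72d$. Also $\E(\rho B)^2=d/(1-\varrho)^3\le8d$. By the Cauchy--Schwarz inequality and (a) with $K=2$, the first term of the claimed bound controls the probability that queues longer than $2$ contribute more than $z/2$.

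The other queues contribute at most twice the number of busy queues. That number is dominated by the number of intervals $[v,v+\rho B_v)$ covering $u$, which is Poisson with mean at most $2n\rho$. If it ever exceeds $k=\lfloor z/4\rfloor$ on $[0,T]$, it does so at $0$ or at a starting point. By the Mecke formula, this has probability at most $(1+nT)(2en\rho/k)^k$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:comp}]
By left continuity there is a largest $u\in[u_0,u_1]$ such that $\tau\le\sigma$ on $(u_0,u]$. Suppose $u<u_1$, and put $t=\sigma(u+)$, so that $U(t)\ge u$.

If $U(t)>u$, then $\tau\le t\le\sigma$ just to the right of $u$. If $U(t)=u$, then by time $t$ the network has received the same customers as the delayed system, none of them later. FCFS departure times are monotone in arrival times, so $|L(t)|<m-n\rho/\lambda$ and $U'(t)>\rho$. Again $\tau\le\sigma$ just to the right of $u$. Both cases contradict the choice of $u$.
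\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:upper}]
Let $\ln^2n\le k\le m$ and $y=b(kn)$. Put $\rho_A=k/(A(y+C_1n))$ for $A\ge1$, where $C_1$ is a large constant. Let $A_k(u_0)$ be the least $A\in\{1,2,4,\ldots\}$ such that
\[
\sup_{u_0\le u\le u_0+k}\sum_iQ_i^y(u,\rho_A)\le k/8 .
\]
Let $J(I)$ be the total of all requirements larger than $y$ among the points in $I$. Define
\[
D_k(u_0)=V_k(u_0)+J(u_0,u_0+k]+A_k(u_0)(y+C_1n).
\]

For $C_1$ large we have $\rho_A\le1/2$ and $n\rho_A/\lambda\le k/8$. By Lemma~\ref{lem:sup}(b) and~\eqref{eq:bprop},
\[
\P[A_k(u_0)>A]\le CA^{-2}+(1+nk)(2A)^{-\lfloor k/32\rfloor}\le C'A^{-2}
\]
for large $n$ and dyadic $A$. Next, $\E J(u_0,u_0+k]\le y$ by~\eqref{eq:bprop}. To bound $V_k$, split the requirements at $y$. The large ones contribute at most $y$ in mean. The maximum of the $n$ centered sums of small ones has mean at most $(nkH(y))^{1/2}\le y$. So $\E V_k\le k+2y$, and
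\begin{equation}\label{eq:Dk}
\E D_k(u_0)\le C\bigl(b(kn)+n\bigr).
\end{equation}

(a) Take $k=m$, $D=D_m$ and $\rho=\rho_{A_k(u_0)}$. On $(u_0,u_0+k]$ use the schedule
\begin{equation}\label{eq:sched}
\sigma(u)=\omega\vee\tau(u_0)+V_k(u_0)+(u-u_0)/\rho+J(u_0,u).
\end{equation}
In the delayed system, the customers up to position $u_0$ have left by time $\sigma(u_0+)$. If $v\in(u_0,u]$ is present in queue $i$ at time $\sigma(u+)$, then some $v'\in(u_0,v]$ satisfies
\[
W_i[v',v]>\sigma(u+)-\sigma(v')=(u-v')/\rho+J[v',u].
\]
Removing the requirements larger than $y$ from the left side shows that $v$ is counted in $Q_i^y(u,\rho)$. The delayed system thus holds at most $k/8$ customers, and Lemma~\ref{lem:comp} gives the stated inequality.

Now assume~\eqref{eq:dan}. Then $\E J=o(b)$. To bound $V_m$, split the requirements at $\delta b$. The large ones contribute $o(b)$ in mean. The fourth moments of the $n$ centered sums of small ones add up to at most $C(\delta^2b^4+b^4/n)$. Hence $\E V_m\le m+C\sqrt\delta\,b+o(b)$ for every $\delta$, that is, $\E V_m=o(b)$. The tail bound on $A_m$ now gives uniform integrability of $D/b$.

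(b) Until $v$ departs, the network evolves as if $S_v$ were infinite, so assume that it is. The customers ahead of $v$ leave by time $t_v=\omega\vee\tau(v)+V_m(v-)$. Call a customer \emph{free} unless it is $v$ or is behind $v$. The clock positions at which the number of free customers drops are points of $\Pi_i$. Put $k_0=m-1$ and $k_{j+1}=\lfloor k_j/2\rfloor$. Stage $j$ is the clock interval during which this number falls from $k_j$ to $k_{j+1}$.

Consider a stage with $k=k_j\ge\ln^2n$. Its length has mean at most $k$. Cut it into pieces $(u_0,u_1]$ of length at most $k$, using on average at most two pieces. On each piece use~\eqref{eq:sched} with $t_v$ in place of $\omega$, computing $V_k$, $J$ and $A_k$ from the queues other than $i$. Those queues hold at most $k$ customers at time $\tau(u_0)$, so $V_k$ suffices to clear them. As in (a), they hold at most $k/8$ customers in the delayed system. Queue $i$ holds at most $m-k/2$ before the stage ends. Lemma~\ref{lem:comp} therefore gives
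\[
t_v\vee\tau(u_1)\le t_v\vee\tau(u_0)+D_k(u_0).
\]
The pieces depend only on $\Pi_i$, and these versions of $D_k$ depend only on the other queues. By~\eqref{eq:Dk}, the sum of the $D_k$ over stage $j$ has mean at most $C(2^{-j/2}b+n)$.

For $\eps>0$, let $Y_\eps$ be $V_m(v-)$ plus the sum over the stages needed to reach $k_j\le\eps m$. Their number is bounded, so $\E Y_\eps\le C_\eps b$.

For $\eps=0$, run $O(\ln n)$ stages until $k<\ln^2n$ free customers remain. The remaining clock interval has mean length $k$. After $t_v$, and as long as a free customer exists, either the hub is nonempty, so that $U'\ge\lambda/n$, or a server other than $i$ is busy. The remaining time is therefore at most $n/\lambda$ times the length of that interval, plus the requirements at the other queues of the points in the interval and of the last $k$ points of each queue before it. This bound has mean at most $Cnk$. Adding it to the previous terms defines $Y_0$.
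\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lower}]
Let $f(x)=\rho x\wedge y$. Call $u$ \emph{congested} if $\sum_iQ_i(u,f)>m$. Let $G_i$ be the largest value of $u-v$ among the points $v\le u$ of $\Pi_i$ with $u-v<f(S_v)$, or $0$ if there are none. These values form a Poisson process on $(0,y)$ with intensity $\P[\rho S>z]\,dz$, whose total mass is at most $1$. Hence
\[
\E G_i\ge e^{-1}\int_0^yz\,\P[\rho S>z]\,dz\ge\mu/n .
\]
All points of $\Pi_i$ in $(u-G_i,u]$ are counted in $Q_i(u,f)$. Given $G_i$, their number is Poisson with mean $G_i$. The sum of these numbers over $i$ has a mean $\mu'\ge\mu\ge2m$ and a variance of at most $(1+y)\mu'$. By Chebyshev's inequality, $u$ fails to be congested with probability at most $8y/\mu$.

Let $\mathcal B(u_0)$ be the event that less than half of $[u_0+y,u_0+2y]$ is congested. Markov's inequality gives $\P[\mathcal B(u_0)]\le16y/\mu$.

Let $u$ be a congested position in this interval. If $\tau(u)-\tau(v)\le(u-v)/\rho$ for all $v\in[u-y,u)$, then every customer counted in $\sum_iQ_i(u,f)$ is present at time $\tau(u)$. This is impossible, as there are only $m$ customers. So the reverse inequality holds for some $v\in[u_0,u)$. Outside $\mathcal B(u_0)$, Riesz's inequality now gives $y/2\le\rho(\tau(u_0+2y)-\tau(u_0))$.
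\end{proof}

\subsection{Proof of Lemma~\ref{lem:conc}}\label{sec:concproof}

\begin{proof}
Write $\rho=\rho_n$ and fix $r\in(\rho_*,1)$. Let $K=\sqrt n$ if $p=2$, and $K=n^{2/p}$ if $p>2$. Let $C_2\ge1$ be a constant bound on $\lambda m/n$, and put $t_0=\eps n/(4C_2)$. Note that $t_0\gg K$.

\emph{Step 1: a uniform law of large numbers.} Let $\mathcal F$ be a deterministic family of at most $n^3$ functions with $0\le f(x)\le rx$. Since $\E Q_1(0,r)^{p-1}<\infty$, the variable $Q_1(0,f)\wedge K$ has second moment at most $CK^{(3-p)^+}$. Both $n\eps/K$ and $n\eps^2/K^{(3-p)^+}$ exceed a positive power of $n$.

Take a grid of mesh $\eps/8$ covering $[0,n^4]$. By Bernstein's inequality and a union bound, whp the average $n^{-1}\sum_iQ_i(u,f)\wedge K$ is within $\eps/4$ of its mean for all grid points $u$ and all $f\in\mathcal F$. Whp every grid cell contains at most $\eps n/4$ input points. Since $Q_i(u',f)\le Q_i(u,f)+\Pi_i(u,u']$ for $u<u'$, we obtain whp
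\begin{equation}\label{eq:trunc}
\Bigl|\frac1n\sum_iQ_i(u,f)\wedge K-\E[Q_1(0,f)\wedge K]\Bigr|\le\frac\eps2,\qquad u\in[0,n^4],\ f\in\mathcal F .
\end{equation}
The same proof works for any fixed $K$ and $\eps$.

At load $r$, the quantities $\E[N^2;N>K]$ and $\E[NB;N>K]$ are $o(K^{2-p})$, hence $o(\eps^2)$. Also $\E[Q_1(0,r);Q_1(0,r)>K]\le r\E[NB;N>K]$. Lemma~\ref{lem:sup}(a) with $T=\lambda m$ and $z=\eps n/12$ removes the truncation. Thus whp
\begin{equation}\label{eq:lln}
\Bigl|\frac1n\sum_iQ_i(u,f)-q(f)\Bigr|\le\eps,\qquad u\in[0,\lambda m],\ f\in\mathcal F .
\end{equation}
The range of $u$ includes $U(t)$ for all $t\le n$.

\emph{Step 2: a rough bound on the clock.} We have $r/\lambda+q(r)>\bar m$. By monotone convergence there are constants $C_0$ and $K_0$ such that $f_0(x)=rx\wedge C_0$ satisfies $r/\lambda+\E[Q_1(0,f_0)\wedge K_0]>\bar m$. By~\eqref{eq:trunc} with fixed parameters, whp $\sum_iQ_i(u,f_0)>m-nr/\lambda$ for all $u\in[0,n^4]$. On this event,
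\begin{equation}\label{eq:env}
U(t)-U(s)\le C_0+r(t-s),\qquad0\le s\le t\le2n^3 .
\end{equation}
Otherwise fix an $s$ for which~\eqref{eq:env} fails, and let $t$ be the infimum of the times at which it fails. Then $f_t(x)\ge rx$ for $x\le t-s$, and $f_t(x)\ge C_0$ for larger $x$. So $f_t\ge f_0$, and~\eqref{eq:rep} and~\eqref{eq:clock} give $U'(t)<r$. This contradicts the choice of $t$.

\emph{Step 3: all queues empty quickly.} Let $\omega_i$ be the workload of queue $i$ at time $0$. The mean residual service is $\theta_n\E S^2/2$, so $\E\omega_i\le m/n+\E S^2/2$. Define
\[
B_i^0=\inf\{x\ge0:\omega_i+W_i(0,C_0+rx]\le x\},\qquad B'_v=\inf\{x>0:W_i[v,v+C_0+rx]\le x\}
\]
for $v\in\Pi_i$. These are busy periods at load $r$ with some initial work. Hence $\E B_i^0\le C$, and $B'_v$ has a fixed Palm law $B'$ with a finite $p$th moment. Under~\eqref{eq:env} and up to time $2n^3$, they bound the initial busy period of queue $i$ and a busy period started by $v$, respectively.

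Let $\mathcal T$ be the set of $t\in[0,n^3]$ such that some queue is busy throughout $[t,t+t_0]$. Under~\eqref{eq:env}, its measure is at most
\[
\sum_iB_i^0+\sum_i\sum_{v\in\Pi_i,\ 0<v\le C_2n^3}B'_v\ind{B'_v\ge t_0}.
\]
The mean of this bound is at most $Cn+Cn^4\,\E[B';B'\ge t_0]$. This is $o(n^3)$, because $nt_0^{1-p}$ is bounded. By stationarity, $\P[0\in\mathcal T]\to0$. So whp every queue is empty at some time in $[0,t_0]$, and~\eqref{eq:rep} is an equality for all $t\ge t_0$. By stationarity again, whp every queue is empty at some time in $[n/2,n]$.

\emph{Step 4: barriers.} Take $Z$ from Lemma~\ref{lem:mean}. Define $\psi$ by $\psi(0)=0$ and
\[
\psi'(g)=(2+2\lambda)\exp\Bigl(\lambda\int_g^\infty\P[Z>x]\,dx\Bigr).
\]
Because $\E Z<\infty$, we have $2\le\psi'\le\psi'(0)<\infty$. With $h_g(x)=(\psi(x)-\psi(g))^+$, integration gives
\begin{equation}\label{eq:psi}
\psi'(g)=2+2\lambda+\lambda\int_g^\infty\psi'(x)\P[Z>x]\,dx=2+2\lambda+\lambda\,\E h_g(Z).
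\end{equation}
Put
\[
f_g^+(x)=\rho x+\eps h_g(x),\qquad f_g^-(x)=\rho(x\wedge t_0)-\eps h_g(x\wedge t_0).
\]
For small $\eps$ these functions lie between $0$ and $rx$. We have $\E(Z-t_0)^+=o(K^{2-p})=o(\eps)$. Rounding $g$ down to a multiple of $1/n$ increases $h_g$ by at most $\psi'(0)/n$. Hence Lemma~\ref{lem:mean} and~\eqref{eq:lln} show that whp, for all $g\in[0,n]$ and $u\in[0,\lambda m]$,
\begin{equation}\label{eq:barrier}
\begin{aligned}
n^{-1}\textstyle\sum_iQ_i(u,f_g^+)&\le q(\rho)+\eps\,\E h_g(Z)+2\eps,\\
n^{-1}\textstyle\sum_iQ_i(u,f_g^-)&\ge q(\rho)-\eps\,\E h_g(Z)-2\eps.
\end{aligned}
\end{equation}

\emph{Step 5: a modulus of continuity.} The idea of ruling out the first violation of a concave modulus comes from the theory of partial differential equations~\cite{IL,KNV}. The argument is deterministic on the events of Steps 3 and 4. Let $w(t)=U(t)-\rho t$. By~\eqref{eq:clock} and~\eqref{eq:rho},
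\[
w'(t)=\lambda\bigl(q(\rho)-|L(t)|/n\bigr),\qquad|w'(t)|\le C_2 .
\]
Fix $\zeta>0$ and put $\beta(t)=\zeta+\eps(n/2-t)^+$. We claim that
\begin{equation}\label{eq:mod}
|w(t)-w(s)|\le\beta(t)+\eps\psi(t-s),\qquad0\le s\le t\le n .
\end{equation}
For $t\le t_0$ the inequality is strict, since $C_2t_0=\eps n/4<\beta(t)$.

Suppose the claim fails, and let $t\in(t_0,n)$ be the infimum of the times at which it fails. There are violating pairs $(s_k,t_k)$ with $t_k\downarrow t$ and $s_k\to s$, all with the same sign of $w(t_k)-w(s_k)$. Equality holds at $(s,t)$, so $g:=t-s>0$.

Assume first that the sign is positive. Subtracting~\eqref{eq:mod} at $(s_k,t)$ from the violation at $(s_k,t_k)$ gives
\begin{equation}\label{eq:touch}
w'(t)\ge\eps\psi'(g)-\eps .
\end{equation}
Now compare $w(t-x)$ with $w(s)$ by~\eqref{eq:mod}, and use the equality at $(s,t)$ and $\psi'\ge1$:
\[
w(t-x)-w(t)\le
\begin{cases}
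\eps x+\eps\psi(g-x)-\eps\psi(g)\le0,&0\le x\le g,\\
\eps g+\eps\psi(x-g)-\eps\psi(g)\le\eps h_g(x),&g<x\le t .
\end{cases}
\]
Thus $f_t(x)\ge\rho x-\eps h_g(x)$ for $x\le t$. As $f_t$ is nondecreasing and $t>t_0$, we get $f_t\ge f_g^-$. By~\eqref{eq:rep}, \eqref{eq:barrier} and~\eqref{eq:psi},
\[
w'(t)\le\lambda\eps\bigl(\E h_g(Z)+2\bigr)=\eps\psi'(g)-2\eps,
\]
which contradicts~\eqref{eq:touch}.

If the sign is negative, apply the same computation to $-w$. It gives $f_t\le f_g^+$ on $[0,t]$, and hence everywhere, since $f_t$ is constant beyond $t$. Equality in~\eqref{eq:rep} and the first line of~\eqref{eq:barrier} give the same contradiction. This proves~\eqref{eq:mod}.

Letting $\zeta\to0$, we obtain $|w(t)-w(s)|\le\eps\psi'(0)(t-s)$ for $n/2\le s\le t\le n$. Since $w'=\lambda M/n-\rho$, the lemma follows with $C=\psi'(0)$.
\end{proof}

\subsection{Proof of Proposition~\ref{pr:transient}}\label{sec:transproof}

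\begin{proof}
It suffices to consider an arbitrary sequence of initial reset states. Put $\tau_n(u)=\tau(mu)/a$ and $U_n(t)=U(at)/m$.

\emph{Step 1: coupling.} We build the input on $(0,\infty)$ from $\xi$. A point $(v,s)$ with $s^{-\alpha}<mn$ becomes an input point at position $mv$ in a uniformly chosen queue. Its requirement $s_n$ is the upper quantile of $S$ at level $s^{-\alpha}/(mn)$. This gives the correct law, and $s_n/a\to s$ by regular variation.

Fix $\bar u,\delta>0$ and put $y=2\delta a$. Call $(v,s)$ \emph{large} if $v\le\bar u$ and $s>\delta$. For large $n$, all other requirements in $(0,m\bar u]$ are at most $y$. Whp the large points go to distinct queues, none of which is the initially nonempty one. In each of these finitely many queues, and in the initially nonempty one, the law of large numbers shows that
\begin{itemize}
\item $\Pi_i(mv,mu]=m(u-v)+o(m)$, uniformly in $0\le v\le u\le\bar u$;
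\item the total work other than that of the large point is $O(m)=o(a)$.
\end{itemize}
Here and below, such error terms are meant in probability.

We will use the following consequence, for both the network and a delayed system. Consider a time of order at least $a$ by which exactly the points up to $mu$ have arrived, where $u\le\bar u$. Suppose that each point $mv'$ arrived at least $m(u-v')/\rho$ time units earlier. Then:
\begin{itemize}
\item[$(*)$] Queue $i$ holds at most $Q_i^y(mu,\rho)$ customers, unless it received a large point $(v,s)$ during the last $sa+o(a)$ time units. In that case it holds at most $Q_i^y(mu,\rho)+m(u-v)+o(m)$.
\end{itemize}
Indeed, the initially nonempty queue empties within time $o(a)$, and a queue with a large point empties within time $sa+o(a)$ of its arrival. From then on, departure times involve only requirements of at most $y$, and~\eqref{eq:Q} applies. Customers ahead of a large point are not affected by it.

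For $\rho=Km/a$ with $K$ fixed, Lemma~\ref{lem:sup}(b) and Karamata's theorem give
\begin{equation}\label{eq:dust}
\limsup_n\P\Bigl[\sup_{0\le u\le\bar u}\sum_iQ_i^y(mu,\rho)>\eps m\Bigr]\le C_{\eps,\bar u}K^2\delta^{2-\alpha}.
\end{equation}

\emph{Step 2: convergence of the clock.} Let $c>1$ and $\gamma\in(0,1)$. We claim that whp
\begin{equation}\label{eq:taulow}
\tau_n(u)\ge(1-\gamma)\tau^{c,\delta}(u),\qquad u\le\bar u .
\end{equation}
Whp $s_n\ge(1-\gamma)sa$ for all large points. Argue by induction over them, and suppose that~\eqref{eq:taulow} holds at all large $v<u$ but fails at $u$. At $t=\tau_n(u)/(1-\gamma)$ the sum in~\eqref{eq:trap} exceeds $c$. Each point contributing to it satisfies $\tau_n(v)+s_n/a>\tau_n(u)$. It is therefore still present at time $\tau(mu)$, with $m(u-v)+o(m)$ customers behind it. These queues hold at least $cm-o(m)>m$ customers, which is impossible.

By Lemma~\ref{lem:upper}(a), $\tau_n(u)$ is tight. So~\eqref{eq:taulow} shows that $\tau^c(u)$ is almost surely finite for $c>1$. The map $(v,s)\mapsto(cv,c^{1/\alpha}s)$ preserves the law of $\xi$. Hence, for every $c>0$,
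\begin{equation}\label{eq:scale}
\tau^c(u)\stackrel{d}{=}c^{1/\alpha}\tau_*(u/c),
\end{equation}
and all $\tau^c$ are finite.

Now let $c<1$. Apply Lemma~\ref{lem:comp} on $(0,m\bar u]$ with $\rho=m/(\gamma a)$ and
\[
\sigma(mu)=a\bigl(\gamma+\gamma u+(1+\gamma)\tau^{c,\delta}(u)\bigr).
\]
Consider the delayed system at time $\sigma(mu+)$. A large point with $\tau^{c,\delta}(v)+s\le\tau^{c,\delta}(u+)$ arrived at least $(1+\gamma)sa$ time units earlier. For the other large points $v\le u$, the sum of $u-v$ is at most $c$ by~\eqref{eq:trap}. By $(*)$, the delayed system holds at most $cm+o(m)+\sum_iQ_i^y(mu,\rho)$ customers. Use~\eqref{eq:dust} with $\eps=(1-c)/2$, and note that $n\rho/\lambda=o(m)$. Since $\tau^{c,\delta}\le\tau^c$ and $\delta$ is arbitrary, we conclude that whp
\begin{equation}\label{eq:tauup}
\tau_n(u)\le\gamma+\gamma u+(1+\gamma)\tau^c(u),\qquad u\le\bar u .
\end{equation}

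For all but countably many $u$, the monotone process $\tau_*$ is almost surely continuous at $u$. For such $u$, \eqref{eq:scale} shows that $\tau^c(u)$ converges in law to $\tau_*(u)$ as $c\to1$. Monotonicity in $c$ upgrades this to almost sure convergence. Hence~\eqref{eq:taulow} and~\eqref{eq:tauup} give $\tau_n(u)\to\tau_*(u)$ in probability.

Neither $\tau_n(v)$ nor $\tau_*(v)$ depends on a point located at $v$. By the Mecke formula and bounded convergence, $\tau_n(v)\to\tau_*(v)$ in probability also at each large point. Finally, $\tau_*(v+2)\ge s$ for every point $(v,s)$, so $\tau_*$ is unbounded. Passing to inverse functions gives $U_n(t)\to U_*(t)$ in probability for almost every $t$.

\emph{Step 3: convergence of the masses.} Let $t$ be uniform on $[0,T]$ and independent of everything else. Almost surely it differs from all $\tau_*(v)$ and $\tau_*(v)+s$. By Step 2, the queue of a large point that is active at $t$ holds at least $m(U_*(t)-v)-o(m)$ customers at time $at$. As $\bar u$ and $\delta$ are arbitrary, $|X(t)|\le1$ almost surely.

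Fix $\eps>0$. We choose three parameters in turn, so that for large $n$ each of the following events has probability at least $1-\eps$.
\begin{enumerate}
\item Choose $\bar u$ so that $U_n(T)<\bar u$.
\item By Riesz's inequality, choose $K$ so that $U_n(t)-U_n(t')\le K(t-t')$ for all $t'\in[0,t]$.
\item With $\rho=Km/a$, use~\eqref{eq:dust} to choose $\delta$ so that $\sup_{u\le\bar u}\sum_iQ_i^y(mu,\rho)\le\eps m$.
\end{enumerate}
On these events $(*)$ applies to the network at time $at$. Also $M(at)\le n\rho/\lambda=o(m)$, by~\eqref{eq:clock}. By Step 2, whp the exceptional queues in $(*)$ are those of the active large points. Counting all $m$ customers gives
\[
1\le\sum_{(v,s)\text{ large and active}}\bigl(U_*(t)-v\bigr)+\eps+o(1).
\]
Since $\eps$ is arbitrary, $|X(t)|=1$ almost surely.

On the same events, the active large points account for all but $\eps+o(1)$ of the mass of both $X(t)$ and $L(at)/m$. Decreasing rearrangement is a contraction in $\ell^1$, so $\|L^\downarrow(at)/m-X(t)\|_1\le2\eps+o(1)$. Thus $L^\downarrow(at)/m\to X(t)$ in $\ell^1$, in probability, and the proposition follows by bounded convergence.
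\end{proof}

\end{document}
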